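\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\RW}{\overline{R}_n}
\newcommand{\RF}{R^{\mathrm{FCFS}}_n}
\newcommand{\RN}{\underline{R}_n}

\title{Exact Moment Thresholds for the Asymptotic Optimality of Work-Conserving Disciplines on Identical Machines}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how heavy job workloads can be before work conservation stops guaranteeing almost surely asymptotically optimal total completion time. There are $m$ identical machines. Interarrival times are independent, with mean one and bounded second moments, and workloads are independent, with means at most $\lambda<m$. Put $k=\lceil m-\lambda\rceil$. If a new instance is drawn for each number of jobs, a uniformly bounded $\alpha$-th workload moment gives the guarantee if and only if $\alpha>1+1/k$. If the instances are prefixes of one job sequence, a uniform bound on $\E[p\log^{\gamma}(e+p)]$ gives it if and only if $\gamma>1/k$. For non-integer $\lambda$, our examples at and below these thresholds defeat every non-preemptive work-conserving discipline, even an offline one. We also find the exact worst-case asymptotic ratio when the guarantee fails.
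\end{abstract}

\section{Introduction}
Total completion time is a forgiving objective on large random instances. Simple rules are asymptotically optimal for it in single machine, flow shop and parallel machine models~\cite{chou,kaminsky,jaillet}. For stable parallel machine systems, Chen and Shen~\cite{chen} and Li~\cite{li} explain this by work conservation alone. Chen and Shen treat bounded i.i.d.\ workloads. The main theorem of Li allows independent workloads with different distributions. It states that, under a $(2+\epsilon)$-th moment condition, the ratio of any work-conserving discipline to the offline optimum tends to one almost surely.

The reason is that $n$ arrival times sum to order $n^2$, which hides any waiting times of order $o(n)$. A job with workload of order $n$ threatens this argument, since it can hold a machine while a linear number of other jobs arrive. Li's moment condition rules out such jobs altogether. Yet one job holds only one machine, and the system may have machines to spare. We therefore ask \emph{what the weakest sufficient moment condition is, and how large the ratio can become without it.}

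We answer both questions for identical machines loaded strictly below capacity. Informally:
\begin{quote}
\emph{A moment bound determines how many very large jobs can keep appearing together. Every work-conserving discipline is guaranteed to be asymptotically optimal exactly when the system stays strictly below capacity after losing that many machines.}
\end{quote}

\paragraph{Related Work}
The closest work is~\cite{li}. We are not aware of an earlier lower bound on the moments that its conclusion requires.

The mechanism of large jobs blocking servers is well known for the stationary first come first serve (FCFS) queue with i.i.d.\ input. It appears in work of Whitt~\cite{whitt} and of Scheller-Wolf and Vesilo~\cite{swv}, and Foss and Korshunov~\cite{fk} established it as a principle of several big jumps. Our constructions borrow this idea. At non-integer loads, the exponent $1+1/k$ already occurs in~\cite{swv,fk} as the threshold for a finite mean FCFS delay. Integer loads are more delicate; Blanchet and Murthy~\cite{bm} treat two servers. Recent work designs particular disciplines with optimal response time tails in the heavy-tailed multiserver queue~\cite{split}. These papers concern stationary delays. We compare all work-conserving schedules with the offline optimum, and we allow non-identical distributions and integer loads.

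On the probabilistic side, drawing a new instance for each $n$ leads to complete convergence in the sense of Hsu and Robbins~\cite{hr} and Erd\H{o}s~\cite{erdos}. The idea that deleting a few extreme terms weakens the conditions in laws of large numbers is taken from Mori~\cite{mori} and Hatori, Maejima and Mori~\cite{hmm}, who treat i.i.d.\ sums.

\subsection{Main contributions}
For an instance with $n$ jobs, we consider three ratios of total completion time to the offline optimum,
\[
1\le \RN\le \RF\le \RW .
\]
They belong to the best non-preemptive work-conserving schedule, to FCFS, and to the worst work-conserving schedule with preemption allowed. Almost sure statements depend on how the instances for different $n$ are related, and we treat both natural choices. In the \emph{resampled model} the instances are independent. In the \emph{nested model} they are prefixes of one infinite job sequence.

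\begin{assumption}\label{as:input}
The interarrival times $\Delta r_i\ge0$ and workloads $p_i>0$ of an instance are mutually independent, and
\[
\E[\Delta r_i]=1,\qquad \E[(\Delta r_i)^2]\le K,\qquad \E[p_i]\le\lambda,\qquad \E[p_i\varphi(p_i)]\le K .
\]
Here $0<\lambda<m$ and $K\ge m\varphi(m)$ are fixed. The function $\varphi:[0,\infty)\to[1,\infty)$ is non-decreasing and unbounded, and for some constant $D$ it satisfies $\varphi(2x)\le D\varphi(x)$ and $\varphi(x^2)\le D\varphi(x)^D$.
\end{assumption}

The main examples are $\varphi(x)=(1+x)^{\alpha-1}$ with $\alpha>1$, and $\varphi(x)=\log^\gamma(e+x)$ with $\gamma>0$. Define $U_m=V_m=\infty$, and for $0\le j<m$,
\[
U_j=\begin{cases}1,&\lambda<m-j,\\[2pt] \dfrac{2\lambda}{m-j},&\lambda\ge m-j,\end{cases}
\qquad\qquad V_j=\max\Big\{1,\frac{\lambda}{m-j}\Big\}.
\]

\paragraph{The exact asymptotic ratio.}
Under a given moment bound, the worst asymptotic ratio is one of these levels.

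\begin{theorem}\label{th:main}
Let $\kappa$ be the largest $j\in\{0,\dots,m\}$ for which the following series diverges:
\[
\sum_{n\ge1}\varphi(n)^{-j}\quad\text{in the resampled model},\qquad
\sum_{\ell\ge1}\varphi(2^\ell)^{-j}\quad\text{in the nested model}.
\]
\begin{itemize}
\item[(i)] For every input satisfying Assumption~\ref{as:input}, almost surely
\[
\limsup_{n\to\infty}\RW\le U_\kappa\qquad\text{and}\qquad\limsup_{n\to\infty}\RF\le V_\kappa .
\]
\item[(ii)] For all $x<U_\kappa$ and $y<V_\kappa$, there is an input satisfying Assumption~\ref{as:input}, with arrival times $r_i=i$, for which almost surely
\[
\limsup_{n\to\infty}\RW\ge x\qquad\text{and}\qquad\limsup_{n\to\infty}\RN\ge y .
\]
\end{itemize}
\end{theorem}

In particular, no non-preemptive work-conserving discipline has a better guarantee than FCFS, even if it knows the whole instance in advance.

The first index with $U_j>1$ is $k=\lceil m-\lambda\rceil$, and the first with $V_j>1$ is $k'=\lfloor m-\lambda\rfloor+1$. These agree unless $\lambda$ is an integer. Power moments in the resampled model give $\kappa=\min\{m,\lfloor1/(\alpha-1)\rfloor\}$, and logarithmic moments in the nested model give $\kappa=\min\{m,\lfloor 1/\gamma\rfloor\}$. This yields the thresholds.

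\begin{corollary}\label{cor:thresholds}
For each model and moment bound in Table~\ref{tab}, the indicated ratio tends to one almost surely for every input satisfying Assumption~\ref{as:input} if and only if the listed inequality holds.
\end{corollary}

\begin{table}[ht]
\centering
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|l|l|c|c|}
\hline
Model & Uniformly bounded moment & $\RW$ & $\RF$ or $\RN$\\ \hline
Resampled & $\E[p_i^{\alpha}]$ & $\alpha>1+1/k$ & $\alpha>1+1/k'$\\ \hline
Nested & $\E[p_i\log^{\gamma}(e+p_i)]$ & $\gamma>1/k$ & $\gamma>1/k'$\\ \hline
\end{tabular}
\caption{Exact moment thresholds for almost sure asymptotic optimality.}
\label{tab}
\end{table}

Thus the exponent $2+\epsilon$ of~\cite{li} is best possible in the resampled model when $m-1\le\lambda<m$. It can be lowered at every smaller load, and in the nested model at every $\lambda<m$.

\paragraph{The probability of a large ratio.}
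The experiments in~\cite{li} show distribution functions of the ratio approaching a unit step. We find the worst-case speed of this convergence at every point $x>1$ other than the levels themselves.

\begin{theorem}\label{th:tail}
Fix $j\in\{1,\dots,m\}$. If $U_{j-1}<x<U_j$, then as $n\to\infty$,
\[
\sup\PP(\RW>x)=\Theta\big(\varphi(n)^{-j}\big),
\]
where the supremum is over all distributions of $n$-job instances satisfying Assumption~\ref{as:input}. If $V_{j-1}<x<V_j$, the same estimate holds for $\RF$ and for $\RN$.
\end{theorem}

Section~\ref{sec:model} fixes the model. Section~\ref{sec:det} gives matching deterministic bounds for instances with $j$ large jobs, and Section~\ref{sec:stoch} deduces the two theorems. Section~\ref{sec:gen} gives a necessary and sufficient condition for a fixed i.i.d.\ workload law in the resampled model at non-integer load. It also determines the effect of limited independence in the nested model.

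\section{Model and Definitions}\label{sec:model}
The number $m$ of unit-speed machines is fixed. Job $i\in[n]=\{1,\dots,n\}$ has workload $p_i$ and arrives at time $r_i=\Delta r_1+\dots+\Delta r_i$, with $r_0=0$. It is \emph{alive} during $[r_i,C_i)$, where $C_i$ is its completion time, and its waiting time is $W_i=C_i-r_i-p_i$. A schedule processes each alive job at a rate in $[0,1]$, with total rate at most $m$. In a non-preemptive schedule, a started job is processed at rate one until it completes. FCFS is the non-preemptive schedule that starts jobs as early as possible in index order.

\begin{definition}[Work conservation]
A schedule is work-conserving if its total processing rate always equals the minimum of $m$ and the number of alive jobs. A discipline is work-conserving if it selects such a schedule for every instance.
\end{definition}

The denominator of our ratios is the optimal value $\OPT$ of $\sum_iC_i$, with idling allowed. It may be either the preemptive or the non-preemptive optimum. Our upper bounds use only $\OPT\ge\sum_i(r_i+p_i)$, and our lower bounds compare with non-preemptive schedules. Every probability estimate comes from an explicit event defined by the input, so measurability of the supremum $\RW$ plays no role.

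\subsection{Remark on the assumptions}
Taking the common mean interarrival time to be one only fixes the time unit. The traffic intensity is then at most $\lambda/m<1$. Critical load and machines of different speeds, which are also discussed in~\cite{li}, are outside our scope.

We do not use the flow time bound of~\cite{li} in terms of $p_{\max}/p_{\min}$, because it fails for general preemptive schedules. For example, release $n$ unit jobs on one machine at spacing $1-1/n$. Always serving the newest job gives total flow time $\Theta(n^2)$, whereas FCFS gives at most $2n$.

\section{Tight ratio bounds with few large jobs}\label{sec:det}
This section is deterministic. Constants in $O(\cdot)$ depend only on $m$ and $\lambda$.

\subsection{Upper bound}
We set aside a set $G$ of jobs whose workloads are unrestricted, and ask that the other jobs arrive smoothly.

\begin{definition}
Let $\eps>0$ and $G\subseteq[n]$. An instance is $(\eps,G)$-regular if
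\begin{align}
r_b-r_a&\ge b-a-\eps n &&(0\le a\le b\le n),\label{eq:reg1}\\
\sum_{i\in[a,b]\setminus G}p_i&\le\lambda(b-a)+\eps n &&(1\le a\le b\le n).\label{eq:reg2}
\end{align}
\end{definition}

Taking $a=b$ shows that every job outside $G$ has workload at most $\eps n$.

\begin{lemma}\label{lem:busy}
Consider a work-conserving schedule of an $(\eps,G)$-regular instance, a job $i$ and a time $t\in[r_i,C_i]$. Let $z$ be the processing that job $i$ has received by time $t$. Suppose that, before time $t$, the jobs of $G$ always receive total rate at most $m-s$, where $s\in[m]$, and no job with index above $b$ is processed, where $i\le b\le n$. Then for some $a\in[i]$,
\begin{equation}\label{eq:busy}
s(t-r_a-z)\le\lambda(b-a)+m\eps n .
\end{equation}
If moreover $s>\lambda$ and $z\le\eps n$, then
\begin{equation}\label{eq:short}
t-r_i\le\frac{3m\eps n}{s-\lambda}.
\end{equation}
\end{lemma}

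\begin{proof}
Call a time \emph{full} if at least $m$ jobs are alive. If $r_i$ is not full, put $t_0=r_i$. Otherwise let $t_0$ be the earliest time such that all of $[t_0,r_i]$ is full. In both cases $t_0$ is an arrival time. Let $a\in[i]$ be the smallest job index with $r_a=t_0$. At most $m-1$ jobs with index below $a$ are alive at $t_0$. In the first case this holds because $t_0$ is not full, and in the second because these jobs were alive just before $t_0$.

Every non-full time in $[t_0,t)$ lies in $[r_i,t)$, and job $i$ is processed at rate one at such a time. The full times in $[t_0,t)$ therefore have measure at least $t-r_a-z$. At each of them, jobs outside $G$ receive total rate at least $s$. This processing goes to at most $m-1$ earlier jobs, each of workload at most $\eps n$, and to jobs in $[a,b]\setminus G$. Now \eqref{eq:reg2} gives \eqref{eq:busy}.

For \eqref{eq:short}, apply \eqref{eq:busy} with $b$ the last job that arrives by time $t$. By \eqref{eq:reg1} we have $b-a\le t-r_a+\eps n$. Hence $(s-\lambda)(t-r_a)\le(s+\lambda+m)\eps n\le 3m\eps n$, and $r_a\le r_i$.
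\end{proof}

\begin{lemma}\label{lem:upper}
Let $\eps\le1/4$ and $n\ge1/\eps$. If an instance is $(\eps,G)$-regular and $|G|\le j<m$, then
\[
\RW\le U_j+O(\eps)\qquad\text{and}\qquad\RF\le V_j+O(\eps).
\]
\end{lemma}

\begin{proof}
By \eqref{eq:reg1} we have $\sum_ir_i\ge(1/2-\eps)n^2$. Since $\OPT\ge\sum_i(r_i+p_i)$, every schedule satisfies
\begin{equation}\label{eq:ratio}
\frac{\sum_iC_i}{\OPT}\le1+\frac{\sum_iW_i}{(1/2-\eps)n^2}.
\end{equation}
Fix a work-conserving schedule, and put $s=m-j$ and $\theta=\lambda/s$. At each full time, jobs outside $G$ receive total rate at least $s$, so the full times have measure at most $(\lambda+\eps)n/s$. Waiting time accrues only at full times. Hence $\sum_{i\in G}W_i=O(n)=O(\eps n^2)$. It remains to bound $W_i$ for $i\notin G$.

If $\theta<1$, then \eqref{eq:short} with $t=C_i$ and $z=p_i$ gives $W_i=O(\eps n)$. Both claims follow from \eqref{eq:ratio}.

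Suppose that $\theta\ge1$. Apply \eqref{eq:busy} with $t=C_i$, $z=p_i$ and $b=n$, and use $r_i-r_a\ge i-a-\eps n$. This gives
\[
W_i\le\theta(n-a)-(i-a)+O(\eps n)\le\theta n-i+O(\eps n).
\]
Thus $\sum_iW_i\le(\theta-1/2+O(\eps))n^2$, and the ratio is at most $2\theta+O(\eps)$. Under FCFS we may instead take $t$ to be the starting time of job $i$, with $z=0$ and $b=i$. Then
\[
W_i\le(\theta-1)(i-a)+O(\eps n)\le(\theta-1)(i-1)+O(\eps n),
\]
and the ratio is at most $\theta+O(\eps)$.
\end{proof}

\subsection{Lower bound}
We release the large jobs during a quiet period, so that work conservation forces them to start. The full load arrives afterwards. Put
\[
\eta=\tfrac12\min\{1,\lambda,m-\lambda\}.
\]

\begin{definition}\label{def:blocked}
Let $j\in[m]$, let $L\ge m+2$ be an integer, and put $w=\lfloor n/L\rfloor$. An instance with $r_i=i$ and $n\ge 2w+m$ is $(j,L)$-blocked if the following hold.
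\begin{itemize}
\item[(a)] Every work-conserving schedule completes jobs $1,\dots,w$ by time $w+1$.
\item[(b)] Exactly $j$ of the jobs $w+1,\dots,2w$ have workload $Ln$, and the others have workload $\eta$.
\item[(c)] Jobs $2w+1,\dots,2w+m$ have workload $\lambda+\eta$, and all later jobs have workload $\lambda$.
\end{itemize}
The $j$ jobs of workload $Ln$ in (b) are called large, and the jobs in (c) are called late.
\end{definition}

\begin{lemma}\label{lem:lower}
Let $j\in[m]$, $x<U_j$ and $y<V_j$. There is an $L$ such that, for all sufficiently large $n$, every $(j,L)$-blocked instance has $\RW>x$ and $\RN>y$.
\end{lemma}

\begin{proof}
We fix $L$ and let $n\to\infty$. The number of late jobs is $N=n-2w\ge(1-2/L)n$.

\emph{The optimum.} Schedule the first $w$ jobs by FCFS. Start each other job $i$ that is not large at time $i$ on machine $i\bmod m$. This is feasible by (a) and because its workload is less than $m$. Start the large jobs on separate machines at time $n+m$. This gives
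\begin{equation}\label{eq:opt}
\OPT\le w(w+1)+\sum_{i=1}^n(i+m)+m(n+m+Ln)=\Big(\frac12+\frac1{L^2}+o(1)\Big)n^2 .
\end{equation}

\emph{Non-preemptive schedules.} Consider any non-preemptive work-conserving schedule. Each job from $w+1$ up to the last large job starts on arrival. Indeed, by (a), $\eta<1$ and induction, the only other jobs alive at that moment are earlier large jobs, and there are fewer than $m$ of these. Hence the large jobs occupy $j$ machines throughout $[2w,Ln]$.

If $j=m$, no late job completes before time $Ln$, so the total completion time is at least $NLn\ge(L-2)n^2$. By \eqref{eq:opt}, both claims hold for large $L$.

Let $j<m$, and put $s=m-j$ and $\theta=\lambda/s<L$. The $h$-th completion of a late job occurs no earlier than time $\theta h$. Either it occurs after $Ln\ge\theta h$, or $s$ machines have performed at least $h\lambda$ work by then. The total completion time is therefore at least $\theta N^2/2$, and
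\[
\RN\ge\theta\,\frac{(1-2/L)^2}{1+2/L^2}-o(1).
\]
Together with $\RN\ge1$, this proves the claim about $\RN$. The claim about $\RW$ is trivial if $\lambda<s$, since then $U_j=1$.

\emph{A preemptive schedule for $\lambda\ge s$.} Use FCFS until time $2w+1$, when the large jobs are the only unfinished jobs among the first $2w$. Keep them running. Assign the late jobs cyclically to the other $s$ machines. Each of these machines takes its jobs in order of arrival, but sets each job aside when exactly $\eta/n$ of its workload remains.

Such a machine receives a job every $s$ time units, and its first job has workload $\lambda+\eta$. Its first $h$ jobs occupy it for at least
\[
\eta+h(\lambda-\eta/n)\ge h\lambda\ge hs
\]
time units. So the next job has always arrived when the current one is set aside, and the machine is busy from its first arrival until at least time $T=\lambda\lfloor N/s\rfloor<Ln$. From time $2w+1$ until each of the $s$ machines has received a job, every alive job is running. The schedule is thus work-conserving up to time $T$, and it completes no late job by then. Continue in any work-conserving way. The total completion time is at least $NT=(\theta-o(1))N^2$, so
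\[
\RW\ge2\theta\,\frac{(1-2/L)^2}{1+2/L^2}-o(1).
\]
This exceeds $x$ when $L$ and then $n$ are large.
\end{proof}

\section{Moment thresholds in the stochastic model}\label{sec:stoch}
In this section, implied constants may depend on all fixed parameters. They do not depend on $n$ or on the particular input distribution.

\subsection{Regularity of random instances}

\begin{lemma}\label{lem:regular}
Under Assumption~\ref{as:input}, for every $\eps\in(0,1)$ and $A\ge1$ there is a $\delta>0$ such that, with $G=\{i\in[n]:p_i>\delta n\}$,
\[
\PP\big(\text{the instance is not $(\eps,G)$-regular}\big)=O\big(\varphi(n)^{-A}\big).
\]
Moreover, for each fixed $j\ge1$,
\begin{equation}\label{eq:count}
\PP(|G|\ge j)\le\Big(\sum_{i\in[n]}\PP(p_i>\delta n)\Big)^j=O\big(\varphi(n)^{-j}\big).
\end{equation}
\end{lemma}

\begin{proof}
The condition $\varphi(2x)\le D\varphi(x)$ implies that $\varphi$ grows at most polynomially, and that $\varphi(cn)=\Theta(\varphi(n))$ for fixed $c>0$. A union bound over $j$-element sets, together with $\PP(p_i>\delta n)\le K/(\delta n\varphi(\delta n))$, gives \eqref{eq:count} for any fixed $\delta$.

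For $u>0$ we have $\E[e^{-u\Delta r_i}]\le1-u+Ku^2/2\le e^{-u+Ku^2/2}$. Markov's inequality with $u=\eps/K$ shows that each inequality in \eqref{eq:reg1} fails with probability at most $e^{-\eps^2n/(2K)}$.

Write $p_i=X_i+Y_i$, where $X_i=p_i\one\{p_i\le n^{1/4}\}$. By Hoeffding's inequality~\cite{hoeffding}, for each $a\le b$,
\begin{equation}\label{eq:small}
\PP\Big(\sum_{i=a}^bX_i>\lambda(b-a+1)+\frac{\eps n}4\Big)\le e^{-\eps^2\sqrt n/8}.
\end{equation}
After a union bound over $a$ and $b$, both of these failure probabilities are still $O(\varphi(n)^{-A})$.

Let $T_h$ be the sum of the $Y_i$ after the $h-1$ largest are deleted. Then
\[
T_h^{\,h}\le\sum_{i_1,\dots,i_h\ \mathrm{distinct}}Y_{i_1}\cdots Y_{i_h}.
\]
To see this, sum over $i_h$, then over $i_{h-1}$, and so on. Each sum omits at most $h-1$ terms and is therefore at least $T_h$. Since $\E[Y_i]\le K/\varphi(n^{1/4})$, independence and Markov's inequality give
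\begin{equation}\label{eq:trim}
\PP\Big(T_h>\frac{\eps n}4\Big)\le\Big(\frac{4K}{\eps\,\varphi(n^{1/4})}\Big)^h .
\end{equation}
We have $\varphi(n)\le D^{1+D}\varphi(n^{1/4})^{D^2}$, so this is $O(\varphi(n)^{-A})$ for $h=\lceil AD^2\rceil$.

Take $\delta=\eps/(4h)$. Outside the failure events, $\sum_{i\notin G}Y_i\le T_h+(h-1)\delta n\le\eps n/2$. Adding the bound on the $X_i$ gives \eqref{eq:reg2} once $n\ge4\lambda/\eps$.
\end{proof}

\subsection{Construction of the hard inputs}\label{sec:hard}
Fix $j\in[m]$ and an integer $L\ge m+2$, and let $r_i=i$. For given $n$ and $w=\lfloor n/L\rfloor$, draw the workloads of jobs $w+1,\dots,n$ independently as follows.
\begin{itemize}
\item For $w<i\le2w$, let $p_i=Ln$ with probability $q=\eta/(Ln\,\varphi(Ln))$, and $p_i=\eta$ otherwise. In the first case we again call the job large.
\item For $2w<i\le2w+m$, let $p_i$ be $\lambda+\eta$ or $\lambda-\eta$ with equal probability.
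\item For $i>2w+m$, let $p_i=\lambda$.
\end{itemize}
A job of the first kind has $\E[p_i]\le2\eta\le\lambda$ and $\E[p_i\varphi(p_i)]\le\eta+\eta\varphi(\eta)\le m\varphi(m)$. The other jobs have mean $\lambda$ and workload less than $m$. So all these jobs satisfy Assumption~\ref{as:input}, as does a job of constant workload $\eta$.

Since $wq=\Theta(1/\varphi(n))\to0$, conditions (b) and (c) of Definition~\ref{def:blocked} hold with probability
\begin{equation}\label{eq:prob}
2^{-m}\binom wj q^j(1-q)^{w-j}=\Theta\big(\varphi(n)^{-j}\big).
\end{equation}

\paragraph{The resampled input.} Give the first $w$ jobs workload $\eta$. Condition (a) then holds, so the instance is $(j,L)$-blocked with probability \eqref{eq:prob}. For the finitely many $n<2w+m$, give every job workload $\eta$.

\paragraph{The nested input.} Put $Q=(4m+1)L$ and $n_\ell=Q^\ell$. For $\ell\ge1$ put $w_\ell=n_\ell/L=(4m+1)n_{\ell-1}$. Job $1$ has workload $\eta$, and \emph{stage} $\ell\ge1$ consists of jobs $n_{\ell-1}+1,\dots,n_\ell$. In this stage, the jobs with index at most $w_\ell$ have workload $\eta$, and the others are drawn as above with $n=n_\ell$. Different stages are independent.

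\begin{lemma}\label{lem:nested}
If $\sum_\ell\varphi(2^\ell)^{-j}=\infty$, then almost surely infinitely many prefixes of the nested input are $(j,L)$-blocked.
\end{lemma}

\begin{proof}
Let $\mathcal E_\ell$ be the event that (b) and (c) hold for $n=n_\ell$, and put $e_\ell=\PP(\mathcal E_\ell)$. By \eqref{eq:prob} and the monotonicity of $\varphi$, we have $\sum_\ell e_\ell=\infty$.

Let $\mathcal F_\ell$ be the event that the large jobs of the stages before $\ell$ have total workload at most $mn_{\ell-1}$. The expectation of this total is
\[
\sum_{h<\ell}\frac{\eta\,w_h}{\varphi(Ln_h)}=o(n_{\ell-1}),
\]
so $\PP(\mathcal F_\ell)\to1$.

We claim that $\mathcal F_\ell$ implies (a) for $n=n_\ell$. Write $u=n_{\ell-1}$ and $w=w_\ell$. A work-conserving schedule works at rate at least one whenever a job is alive. By considering the last of the first $w$ jobs that arrives to an empty system, it suffices to check that
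\[
a+\sum_{i=a}^wp_i\le w+1\qquad(a\in[w]).
\]
For $a>u$ this follows from $\eta\le1/2$. On $\mathcal F_\ell$ the first $u$ jobs have total workload at most $2mu$, so for $a\le u$ the left side is at most $u+2mu+(w-u)/2=w$. This proves the claim.

Since $\PP(\mathcal F_\ell)\to1$, the expectation of $\sum_{\ell\le M}e_\ell(1-\one_{\mathcal F_\ell})$ is $o(\sum_{\ell\le M}e_\ell)$ as $M\to\infty$. Markov's inequality then shows that $\sum_\ell e_\ell\one_{\mathcal F_\ell}=\infty$ almost surely. The term $e_\ell\one_{\mathcal F_\ell}$ is the conditional probability of $\mathcal E_\ell\cap\mathcal F_\ell$ given the earlier stages. By L\'evy's extension of the Borel--Cantelli lemma~\cite{durrett}, adapted events occur infinitely often almost surely when the sum of their conditional probabilities diverges almost surely. Hence $\mathcal E_\ell\cap\mathcal F_\ell$ occurs infinitely often.
\end{proof}

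\paragraph{Remark.} These inputs are stable in a strong distributional sense. If jobs of workload less than $m$ arrive at unit spacing to an empty system, none of them waits under any work-conserving discipline. So in the resampled input, the probability that any job waits tends to zero. In the nested input, no job of stage $\ell+1$ waits if $\mathcal F_\ell$ holds and stages $\ell$ and $\ell+1$ contain no large job. The probability of this event tends to one.

\subsection{Putting things together}

\begin{proof}[Proof of Theorem~\ref{th:tail}]
Suppose that $U_{j-1}<x<U_j$. By Lemma~\ref{lem:upper}, we can choose $\eps$ so that, for large $n$, every $(\eps,G)$-regular instance with $|G|\le j-1$ has $\RW\le x$. Lemma~\ref{lem:regular} with $A=j$ then gives $\PP(\RW>x)=O(\varphi(n)^{-j})$. The resampled input gives the matching lower bound, by Lemma~\ref{lem:lower} and \eqref{eq:prob}.

If $V_{j-1}<x<V_j$, the same argument gives the upper bound for $\RF$ and the lower bound for $\RN$. Since $\RN\le\RF$, both bounds hold for both ratios.
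\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
(i) We may assume that $\kappa<m$. Fix $\eps\le1/8$. By Lemma~\ref{lem:regular}, with probability $1-O(\varphi(n)^{-\kappa-1})$ the $n$-job instance is $(\eps,G)$-regular for some $G$ with $|G|\le\kappa$.

In the resampled model these failure probabilities are summable, so almost surely the property holds for all large $n$. In the nested model they are summable along $n=2^\ell$. If the first $2^\ell$ jobs form an $(\eps,G)$-regular instance and $2^{\ell-1}\le n\le2^\ell$, then the first $n$ jobs form a $(2\eps,G\cap[n])$-regular instance. In either model, Lemma~\ref{lem:upper} bounds the two upper limits by $U_\kappa+O(\eps)$ and $V_\kappa+O(\eps)$, with constants depending only on $m$ and $\lambda$. Let $\eps\to0$ along a sequence.

(ii) The case $\kappa=0$ is trivial, since $U_0=V_0=1$. Otherwise take $j=\kappa$ and choose $L$ by Lemma~\ref{lem:lower}. Almost surely, infinitely many instances are $(j,L)$-blocked. In the resampled model this follows from \eqref{eq:prob} and the second Borel--Cantelli lemma, and in the nested model it is Lemma~\ref{lem:nested}.
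\end{proof}

\paragraph{Remark.} Part (i) applies even when the workloads violate the strong law of large numbers. Suppose that $k\ge2$ and $\varphi(x)=\log^\gamma(e+x)$ with $1/k<\gamma\le1$. By Lemma~\ref{lem:nested} with $j=1$, the nested input has $\frac1n\sum_{i\le n}p_i\ge L>m$ infinitely often. Nevertheless, every work-conserving discipline is almost surely asymptotically optimal on it.

\section{Further Generalizations}\label{sec:gen}

\paragraph{A fixed workload distribution.}
The hard inputs above use different distributions for different jobs. In the resampled model at non-integer load, the exponent $1+1/k$ is critical for i.i.d.\ workloads too, and each distribution can be classified.

\begin{theorem}\label{th:iid}
Consider the resampled model with interarrival times as in Assumption~\ref{as:input}. Let the workloads be positive and i.i.d., independent of the arrivals, with a fixed law whose mean $\lambda\in(0,m)$ is not an integer. Put $k=\lceil m-\lambda\rceil$. If
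\begin{equation}\label{eq:min}
\E\big[\min\{p_1,\dots,p_k\}^{k+1}\big]<\infty,
\end{equation}
then $\RW\to1$ almost surely. Otherwise there is a $c>0$ such that $\limsup_n\RN\ge1+c$ almost surely.
\end{theorem}

The proof is in Appendix~\ref{app:iid}. For $k=1$, condition \eqref{eq:min} says that the variance is finite. For a Pareto law with tail index $\alpha$, it says that $\alpha>1+1/k$.

\paragraph{Limited independence.}
Spare machines help because several large jobs rarely occur together. The next result shows how much independence this requires.

\begin{proposition}\label{prop:dwise}
In the nested model, weaken Assumption~\ref{as:input} by requiring the workloads to be only $d$-wise independent, where $d\ge2$. If $\kappa<d$, then Theorem~\ref{th:main}(i) remains valid. If $\kappa\ge d$, then for every finite $y$ there is such an input with $\limsup_n\RN\ge y$ almost surely.
\end{proposition}

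The proof is in Appendix~\ref{app:dwise}. Together with Theorem~\ref{th:main}(ii), it shows that under $d$-wise independence the exact condition for $\RW$ in the nested row of Table~\ref{tab} is $\gamma>1/\min\{d,k\}$.

\section{Conclusion}
For independent inputs on identical machines loaded strictly below capacity, the moment needed for asymptotic optimality of all work-conserving disciplines is set by $k=\lceil m-\lambda\rceil$. The critical moment is $p^{1+1/k}$ for resampled instances and $p\log^{1/k}p$ for a single job sequence. A uniform bound on the critical moment itself is insufficient in both cases. When the guarantee fails, the worst-case asymptotic ratio jumps from one to at least two, and it then rises in explicit steps as the moment bound is weakened.

\appendix

\section{Proof of Theorem~\ref{th:iid}}\label{app:iid}
Write $\bar F(x)=\PP(p_1>x)$, and note that $m-k<\lambda<m-k+1$. The expectation in \eqref{eq:min} equals $(k+1)\int_0^\infty x^k\bar F(x)^k\,dx$. Since $\bar F$ is monotone, for any fixed $\delta>0$ this is finite if and only if
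\begin{equation}\label{eq:series}
\sum_n\big(n\bar F(\delta n)\big)^k<\infty .
\end{equation}

\paragraph{Sufficiency.}
Under \eqref{eq:min}, Markov's inequality gives $\bar F(x)=O(x^{-1-1/k})$. Assumption~\ref{as:input} therefore holds with $\varphi(x)=(1+x)^{1/(2k)}$ and some $K$. Fix $\eps\le 1/4$ and apply Lemma~\ref{lem:regular} with $A=4k$. Regularity fails with probability $O(n^{-2})$, and $\PP(|G|\ge k)$ is summable by \eqref{eq:count} and \eqref{eq:series}. The Borel--Cantelli lemma and Lemma~\ref{lem:upper} give $\limsup_n\RW\le U_{k-1}+O(\eps)=1+O(\eps)$ almost surely. Let $\eps\to0$.

\paragraph{Necessity.}
Suppose that \eqref{eq:min} fails, and put $v_n=n\PP(n<p_1\le n^2)$. We have $\sum_nn\bar F(n^2)\le\E[p_1]<\infty$, so the divergence of \eqref{eq:series} at $\delta=1$ implies $\sum_nv_n^k=\infty$.

Choose $M$ such that $\lambda_M=\E[p_1\one\{p_1\le M\}]>m-k$, and put $g=\lambda_M-(m-k)$. Let $\eps>0$ be sufficiently small in terms of $m$, $\lambda$, $g$ and $M$. Below, $n$ is large and the constants in $O(\cdot)$ depend only on $m$ and $\lambda$.

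For a $k$-element set $G\subseteq[\lfloor n/4\rfloor]$, let $\mathcal H_G$ be the event that $n<p_i\le n^2$ for all $i\in G$ and that, for every $b\in[n]$, each of
\begin{equation}\label{eq:lln}
|r_b-b|,\qquad\Big|\sum_{i\in[b]\setminus G}p_i-\lambda b\Big|,\qquad\Big|\sum_{i\in[b]\setminus G}p_i\one\{p_i\le M\}-\lambda_Mb\Big|
\end{equation}
is at most $\eps n/4$. The bounds on \eqref{eq:lln} are independent of $(p_i)_{i\in G}$. They hold with probability tending to one uniformly in $G$, by Kolmogorov's inequality for the first quantity and the strong law of large numbers for the other two. On $\mathcal H_G$, the instance is $(\eps,G)$-regular, so the events $\mathcal H_G$ are disjoint. Hence
\[
\PP\Big(\bigcup_G\mathcal H_G\Big)\ge\frac12\binom{\lfloor n/4\rfloor}{k}\Big(\frac{v_n}n\Big)^k=\Omega(v_n^k).
\]
By the second Borel--Cantelli lemma, almost surely some $\mathcal H_G$ occurs for infinitely many $n$. It remains to show that $\RN\ge1+c$ on $\mathcal H_G$.

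\emph{The optimum.} Put $Z=\sum_i(r_i+p_i)$, so that $Z\le(k+3)n^2$. Replace the workloads of the jobs in $G$ by one. The bounds on \eqref{eq:lln} show that the new instance is $(\eps,\emptyset)$-regular. By \eqref{eq:short} with $s=m$, FCFS completes each of its jobs within $O(\eps n)$ of arrival. Delete the $k$ replacement jobs from this schedule, and run the original jobs of $G$ on separate machines after all other jobs finish. Each of them waits $O(n)$. Thus
\begin{equation}\label{eq:optiid}
\OPT\le Z+O(\eps n^2).
\end{equation}

\emph{Non-preemptive work-conserving schedules.} Fix such a schedule. Let $i$ be a job of $G$ that starts last, and let $t$ be its starting time. At most $k-1$ jobs of $G$ are processed before $t$. So \eqref{eq:short}, with $s=m-k+1>\lambda$ and $z=0$, gives $t\le n/4+O(\eps n)\le n/3$. The jobs of $G$ therefore occupy $k$ machines throughout $[n/3,n]$.

Fix a time $u\in[3n/4,n]$, and consider the jobs with index in $(n/2,u-\eps n]$ and workload at most $M$. By the bounds on \eqref{eq:lln}, they arrive during $[n/2-\eps n,u]\subseteq[n/3,n]$ and have total workload at least $\lambda_M(u-n/2)-O(\eps n)$. By time $u$ they have received at most $(m-k)(u-n/2+\eps n)$ processing. Their remaining workload is at least $gn/4-O(\eps n)\ge gn/5$, so at least $gn/(5M)$ of them are alive at time $u$. At most $m$ jobs are running. Integrating over $u$ gives
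\[
\sum_iW_i\ge\frac n4\Big(\frac{gn}{5M}-m\Big)\ge\frac{gn^2}{25M}.
\]
Hence $\sum_iC_i\ge Z+gn^2/(25M)$. For small $\eps$, this bound, \eqref{eq:optiid} and $Z\le(k+3)n^2$ give $\RN\ge1+c$ with $c=g/(50M(k+4))$. \qed

\section{Proof of Proposition~\ref{prop:dwise}}\label{app:dwise}

\paragraph{The case $\kappa<d$.}
We may assume that $\kappa<m$. We use the notation from the proof of Lemma~\ref{lem:regular}, but now let $G$ consist of $\kappa$ jobs with the largest workloads. The estimate for the arrivals is unchanged. Inequality \eqref{eq:trim} uses only $h$-wise independence, so we may take $h=\kappa+1\le d$. It shows that $\sum_{i\notin G}Y_i\le\eps n/4$, except with probability $O(\varphi(n^{1/4})^{-\kappa-1})$.

To replace \eqref{eq:small}, partition $[n]$ into a bounded number of blocks of consecutive indices, each of length at most $\eps n/(8\lambda)$. By pairwise independence, the sum of the $X_i$ over a block has variance at most $n^{3/2}$. By Chebyshev's inequality, with probability $1-O(n^{-1/2})$ the absolute deviations of the block sums from their means add up to at most $\eps n/4$. Each interval $[a,b]$ is covered by blocks of total length at most $b-a+\eps n/(4\lambda)$. On this event, therefore, $\sum_{i=a}^bX_i\le\lambda(b-a)+\eps n/2$ for all $a\le b$.

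The instance is thus $(\eps,G)$-regular except with probability $O(n^{-1/2}+\varphi(n^{1/4})^{-\kappa-1})$. This is summable along $n=2^\ell$, by the definition of $\kappa$ and the monotonicity of $\varphi$. The rest of the proof of Theorem~\ref{th:main}(i) applies unchanged.

\paragraph{The case $\kappa\ge d$.}
If $d=m$, Theorem~\ref{th:main}(ii) gives the claim, so let $d<m$. By Lagrange interpolation, there are constants $c_0,\dots,c_d$ such that $f(m)=\sum_{a=0}^dc_af(a)$ for every polynomial $f$ of degree at most $d$.

In each stage of the nested input, the number of large jobs is binomial with parameters $w$ and $q$, where $w>m$ and $wq\le1/2$. This law gives mass at least $(wq)^d/(2d^d)$ to each of $0,\dots,d$. Put
\[
\xi=\frac{(wq)^d}{2d^d\max_a|c_a|}.
\]
Add mass $\xi$ at $m$, and subtract mass $\xi c_a$ at each $a\in\{0,\dots,d\}$. The result is a probability law with the same first $d$ factorial moments. Draw the number of large jobs from this law, and choose their positions uniformly among $w+1,\dots,2w$. Any $h\le d$ specified positions are then all large with probability $q^h$. So the workloads at these positions are $d$-wise independent and have their original marginal laws. Keep the stages and all other workloads independent.

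A stage now has exactly $m$ large jobs with probability at least $\xi=\Omega(\varphi(n_\ell)^{-d})$. These probabilities have infinite sum, because $\kappa\ge d$. The estimate $\PP(\mathcal F_\ell)\to1$ in Lemma~\ref{lem:nested} used only marginal laws. The proof of that lemma therefore shows that almost surely infinitely many prefixes are $(m,L)$-blocked. Since $V_m=\infty$, choosing $L$ by Lemma~\ref{lem:lower} gives the claim. \qed

\end{document}
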